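# Resilient Nash Equilibrium Seeking in the Asynchronous Setting: Which Games Can Be Solved

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation graph lets agents reach the Nash equilibrium (NE) of any strongly monotone game despite false messages, provided that all agents, including the liars, take gradient steps in lockstep. We determine what is possible without this proviso. Up to $D$ agents choose their actions and messages arbitrarily, and the others may pause for any finite time. The answer then depends on the game, even on complete graphs. On well-connected graphs, a strongly monotone quadratic game admits a resilient algorithm of any kind if and only if it has a $D$-potential. This is a convex function whose minimizer, when at most $D$ actions are held fixed, is the equilibrium of the remaining agents. Our algorithm uses the observation graph to tie each adversary to the moves it actually makes. With private costs and gradients only, it solves all strongly monotone potential games and, for $D=1$, all games with condition number below $\sqrt2$. The constant $\sqrt2$ is optimal. There are also games arbitrarily close to potential games that no algorithm can protect against a single agent that stops.

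## I. Introduction

Distributed NE seeking is used to coordinate self-interested agents in power grids, communication networks and robot teams. In the partial information setting, an agent sees few of the actions that enter its cost. It learns the rest from its neighbours, who may lie.

Gadjov and Pavel [1] showed how to survive such lies. They complement the communication graph with an *observation graph*, along which actions are measured and cannot be falsified. When the two graphs are well connected, their algorithm reaches the NE of every strongly monotone game. However, their Assumption 3 requires the adversaries to take the prescribed gradient step, and every agent takes one step per iteration. They leave the relaxation of this assumption as future work.

They also note what separates games from other resilient problems: an adversary's action enters the costs of the others, so it cannot be discarded. This has a strong consequence once the agents are not in lockstep. If an adversary stops moving, the others must adapt to it. A stop cannot be told from a pause, so they must also adapt to every long pause of a truthful agent. Whether these forced adaptations settle down is a property of the game alone.

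In the consensus literature, one crash makes deterministic asynchronous agreement impossible [2]. That obstruction disappears if the agents randomize [3] or need only approximate agreement [4]. The obstruction found here survives both relaxations.

In the literature on asynchronous games, convergence is known when the best response is a contraction in a block-maximum norm [5], [6], and for potential games with random updates [7]. Wang et al. [8] show that monotonicity does not suffice for asynchronous gradient play, and use a dominance condition instead. Jaggard et al. [9] prove non-convergence for self-independent dynamics with bounded recall and several equilibria. These results concern particular classes of dynamics, without adversarial players. Other work treats denial of service of limited duration [10] and deception of extremum seeking agents [11]. To our knowledge, no earlier work gives a condition on the game that is necessary and sufficient for a resilient asynchronous algorithm to exist.

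*Contributions.* We give such a condition for strongly monotone quadratic games (Theorem 2). Necessity holds against randomized algorithms with unlimited memory that know the whole game and observe every action. Sufficiency holds under partial information, unbounded delays and arbitrary adversarial behaviour. The algorithm extends to nonlinear games with private costs (Theorem 1). As consequences we obtain an explicit test for one adversary and scalar actions, and the sharp threshold $\sqrt2$ for the condition number.

Section II states the problem. Section III derives the necessary condition. Sections IV and V give the algorithm and its analysis. Section VI works out examples, and Section VII concludes.

### A. Notation and Terminology

The agents are $\mathcal N=\{1,\dots,N\}$. For $A\subset\mathcal N$, let $\bar A=\mathcal N\setminus A$ and $x_A=\operatorname{col}(x_i)_{i\in A}$. Inclusions need not be strict. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. A maximum over an empty set is zero. The integer $D\ge1$ bounds the number of adversaries.

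## II. Problem Formulation

In a game $G$, agent $i$ chooses $x_i\in\mathbb R^{n_i}$ and has cost $J_i(x)$. Let $n=\sum_i n_i$, $F_i=\partial J_i/\partial x_i$ and $F=\operatorname{col}(F_i)_{i\in\mathcal N}$.

**Assumption 1.** The pseudo-gradient $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$.

The NE $x^*$ is then the unique zero of $F$. The *condition number* is $\kappa=L/\mu$. The game is *quadratic* if $F(x)=Mx+b$. The *subgame* $G(B,a)$ is played by $\bar B$ with $x_B=a$ fixed. It satisfies Assumption 1 with the same constants.

As in [1], agents send messages over a directed communication graph $\mathcal G_c$ and measure actions over an observation graph $\mathcal G_o$. The *observers* of $m$ are the agents that can measure $x_m$, including $m$ itself. A receiver knows which neighbour sent each message.

At each iteration $k$ some agents are *active*. An active agent reads its observations and delivered messages, chooses its next action, and sends messages. An inactive agent keeps its action and sends nothing. A *schedule* chooses the active agents and the delivery times, and may depend on the past.

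An unknown set $\mathcal A$ with $|\mathcal A|\le D$ is *adversarial*. Its members know the whole past, may collude, and choose actions and messages arbitrarily. The *truthful* agents $\mathcal T=\bar{\mathcal A}$ follow the algorithm. A schedule is *fair* if every truthful agent is active infinitely often and every message between truthful agents is eventually delivered.

An algorithm may use randomness, unlimited memory, the index $k$, both graphs, and the constants $D,\mu,L$. Costs are *public* if every agent knows $G$. They are *private* if agent $i$ can only evaluate $F_i$.

---

**Objective.** Decide whether $G$ admits a *$D$-resilient* algorithm. This means that for every initial profile, adversary and schedule, the following holds with probability one: if the schedule is fair and $x_{\mathcal A}[k]$ converges, then $x[k]$ converges to a profile at which $F_{\mathcal T}=0$.

---

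**Remark 1.** In the limit, every truthful agent best responds to the actions actually played. If the adversaries also end at best responses, the limit is $x^*$, which is the objective of [1].

**Remark 2.** Pauses and adversaries are each harmless alone. Without adversaries, the agents can wait for each other and emulate synchronous gradient play. Without pauses, and with complete observation, small-step gradient play of the truthful agents is a contraction driven by a convergent input.

## III. Partial Equilibria, Convergent Games, and $D$-Potentials

Consider two agents with $F_1=x_1+x_2$ and $F_2=x_2-x_1$, starting at $(1,1)$. If agent 2 pauses, agent 1 must approach $-1$, since agent 2 might have stopped for good. If agent 1 then pauses, agent 2 must approach $-1$. Two more pauses bring the profile back near $(1,1)$. We now turn this cycle into a general condition.

**Definition 1.** For $A\subset\mathcal N$, the *partial equilibrium* $T_Ax$ is the unique $y$ with $y_A=x_A$ and $F_{\bar A}(y)=0$.

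In particular $T_\emptyset x=x^*$. We will use

$$\mu\|x-T_Ax\|\le\|F_{\bar A}(x)\|\le L\|x-T_Ax\|,\tag{1}$$

$$\|T_Ax-T_Ax'\|\le\kappa\|x_A-x'_A\|,\tag{2}$$

$$T_BT_A=T_AT_B=T_B\quad\text{for }B\subset A.\tag{3}$$

For (1), apply Assumption 1 to the points $x$ and $T_Ax$. For (2), let $y=T_Ax$ and $y'=T_Ax'$. Then

$$\mu\|y-y'\|^2\le\langle F_A(y)-F_A(y'),x_A-x'_A\rangle\le L\|y-y'\|\,\|x_A-x'_A\|.$$

Identity (3) follows from uniqueness.

**Definition 2.** The game is *$D$-convergent* if the orbit $T_{A_l}\cdots T_{A_1}x$ converges as $l\to\infty$, for every $x$ and every sequence of sets with $|A_l|\le D$.

The next lemma shows that a schedule can force any resilient algorithm to follow these orbits. A *phase* $(A,\epsilon)$ starting at time $k_0$ activates exactly the agents in $\bar A$ and delivers messages without delay. It ends at the first $k>k_0$ with $\|x[k]-T_Ax[k_0]\|<\epsilon$.

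**Lemma 1.** Let all agents run a $D$-resilient algorithm, on any graphs. Let the schedule consist of successive phases $(A_l,\epsilon_l)$, where $|A_l|\le D$ and $\epsilon_l>0$ may depend on the past. Then, with probability one, every phase ends and $x[k]$ converges.

*Proof.* Suppose that phase $l$ starts at an almost surely finite time $k_0$. Fix $A$ with $|A|\le D$. Consider a second execution with the same random choices, in which $A$ is adversarial. Its members follow the algorithm until $k_0$ and then stop, while the others are always active after $k_0$. By resilience, this execution converges to $T_Ax[k_0]$. On the event $A_l=A$, the two executions coincide until the phase ends. Hence the phase ends almost surely.

Now let $B$ be the set of agents that lie in all but finitely many $A_l$. Then $|B|\le D$. Fix a possible value $B_0$ of $B$ and regard $B_0$ as the adversarial set. On the event $B=B_0$, the schedule is fair and $x_{B_0}[k]$ is eventually constant. Thus $x[k]$ converges almost surely on each of these finitely many events. ∎

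For a quadratic game we translate $x^*$ to $0$, which makes every $T_A$ linear. A *product* is a finite, possibly empty, product of maps $T_A$ with $|A|\le D$.

**Lemma 2.** If a quadratic game is $D$-convergent, or admits a $D$-resilient algorithm, then its products are uniformly bounded. In the second case it is also $D$-convergent.

*Proof.* Let $\mathcal U$ be the subspace of all $x$ with $\sup_\Pi\|\Pi x\|<\infty$, where $\Pi$ ranges over products. Taking a basis shows that products have norm at most some $\beta$ on $\mathcal U$.

Suppose that $x\notin\mathcal U$. There are finite orbits from $x$ whose final point has arbitrarily large norm. Consider the last point of such an orbit that lies outside $\mathcal U$. It is either the final point, or its norm is at least the final norm divided by $\beta\kappa$. Hence, for every $R$, some product sends $x$ into the open set

$$O_R=\{y\notin\mathcal U:\|y\|>R\}.$$

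Repeating this with $R\to\infty$ gives an unbounded orbit, which contradicts $D$-convergence. Since $O_R$ is open, it is also reached by the corresponding phases if their tolerances are small enough. Repeating this gives an unbounded execution, which contradicts Lemma 1. So in either case $\mathcal U=\mathbb R^n$.

Finally, suppose that a resilient algorithm exists and that some orbit is not Cauchy. Then there is $\delta>0$ such that every tail of the orbit has two points at distance at least $3\delta$. Start the algorithm at the same point and use the same sets, with $\beta\sum_l\epsilon_l<\delta$. By linearity, the profile after each phase is within $\delta$ of the corresponding point of the orbit. It does not converge, which contradicts Lemma 1. ∎

**Definition 3.** A *$D$-potential* with constant $C\ge1$ is a convex function $\Phi$ such that $0\le\Phi(x)\le C\|x-x^*\|^2$ and

$$\Phi(T_Ax)\le\Phi(x)-\|x-T_Ax\|^2\quad\text{for all }x\text{ and }|A|\le D.\tag{4}$$

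Since $T_Ax$ depends only on $x_A$, condition (4) implies

$$\Phi(T_Ax)=\min\{\Phi(y):y_A=x_A\}.\tag{5}$$

An ordinary potential [14] describes the response of every group of agents. A $D$-potential need only describe the joint responses of groups of at least $N-D$ agents.

**Lemma 3.** A $D$-convergent quadratic game has a $D$-potential.

*Proof.* See the Appendix. ∎

**Remark 3.** The matrix facts used here are known. For a finite family of matrices whose infinite left products converge, products are bounded [12] and orbits have uniformly bounded length [13]. We include proofs for our maps.

## IV. Proposed Algorithm

The converse of Lemma 2 meets two difficulties. First, a group cannot jump to $T_Ax$ at once. Some members may move while others pause, and the resulting profile need not lie on any orbit. Second, an adversary may agree to a joint move and then not make it.

We therefore run one process for each candidate set $A$, and each process makes small moves toward $T_Ax$. A process continues only after its previous move has been seen on the observation graph.

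**Assumption 2.** We have $N\ge3D+1$, and every agent has at least $2D+1$ observers. For all $j\ne i$, the graph $\mathcal G_c$ has an edge or $2D+1$ internally disjoint paths from $j$ to $i$.

**Remark 4.** If $N\ge3D+1$ and $\mathcal G_o=\mathcal G_c$ apart from loops, the $(2D+1)$-information robustness of [1] implies Assumption 2. That condition says that every proper subset of $\mathcal N$ containing the observers of $j$ includes $2D+1$ in-neighbours of some outside node. So $j$ has at least $2D+1$ observers. If $2D$ nodes separated $j$ from $i$, these nodes and the ones still reachable from $j$ would violate the condition. Menger's theorem gives the paths. Note that [1] bounds the number of adversaries per neighbourhood, whereas we bound their total number.

Under Assumption 2, any two truthful agents have a reliable link: a message is accepted once identical copies arrive on $D+1$ of the disjoint paths [15]. We use the following result on agreement.

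**Common subset theorem** [3], [16]. Let $N\ge3D+1$, with reliable links of arbitrary finite delay. There is a randomized protocol in which every agent proposes a value and, with probability one, all truthful agents output the same list of proposals from at least $N-D$ agents. Proposals of truthful agents appear unaltered.

This yields a common *log* in the standard way. To *post* an entry, an agent sends it to everyone with a serial number. In successive instances of the protocol, each agent proposes the entries it has received and not yet logged. The entries contained in at least $D+1$ output proposals are appended in a fixed order. Since $N-2D\ge D+1$, the following hold almost surely under a fair schedule.

- Every truthful agent knows a growing prefix of the same log, and eventually knows each entry.
- Every entry posted by a truthful agent appears exactly once.
- No entry is attributed to a truthful agent unless that agent has already posted it.

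All truthful agents compute the variables below from their prefix of the log, as in state machine replication [17]. Malformed entries are ignored, and simultaneous events are handled in a fixed order.

---

**Algorithm 1:** Asynchronous Resilient NE Seeking

---

Fix $\alpha\in(0,1]$. The *plan* $w\in\mathbb R^n$ starts at $0$. Each agent $m$ has an initially empty list of *orders* $o_m^1,o_m^2,\ldots\in\mathbb R^{n_m}$, of which the first $c_m$ are *confirmed*. Initially $c_m=0$, and we set $o_m^0=0$.

**1. Act and report.** When active, agent $i$ posts the report $(m,c_m,x_m)$ for each $m$ that it observes. It moves to $o_i^{c_i+1}$ if that order exists, and otherwise stays.

**2. Confirm.** A report on $m$ is *accepted* if its author observes $m$ and it carries the current value of $c_m$. Suppose that $o_m^{c_m+1}$ exists and that $D+1$ observers, $m$ among them, have accepted reports equal to it. Then $c_m$ increases by one, and the accepted reports on $m$ are erased.

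**3. Estimate.** The *record* of an observer of $m$ is its last accepted report on $m$, or $o_m^{c_m}$ if it has none. The estimate $\mathbf v_m$ is the componentwise median of these records.

**4. Plan.** Each $A$ with $|A|\le D$ has a process, whose *members* are $\bar A$. Its $s$-th step starts as soon as its earlier steps are completed and their orders confirmed.

- (a) Store the current estimate $\mathbf v$ for use in this step.
- (b) Find a target $y$. With public costs, let $y=T_A\mathbf v$. With private costs, start at $y=\mathbf v$ and wait until every member $i$ posts a value $g_i$, equal to $F_i(y)$ if $i$ is truthful. If $\|g\|\le1/s$, keep $y$. Otherwise replace $y_{\bar A}$ by $y_{\bar A}-(\mu/L^2)g$ and repeat.
- (c) Complete the step: replace $w$ by $w+\alpha(y-\mathbf v)$, and append the order $w_i$ to the list of every member $i$.

---

There are $H=\sum_{j=0}^D\binom Nj$ processes. An adversary can block those of which it is a member. It cannot block the process of the true set $\mathcal A$, and no agent needs to know which process that is.

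## V. Convergence Analysis

A $D$-potential does not directly control errors. While some agents pause, the others may take arbitrarily many inexact steps, and the resulting bounds on $\Phi$ add up. We first replace $\Phi$ by a function that small errors cannot increase at all.

**Definition 4.** A *certificate* with gain $\Gamma\ge1$ is a convex function $V$ with $V(x^*)=0$, $V(x)\ge\|x-x^*\|^2$, and

$$V(T_Ax+e)\le\max\{V(x),\Gamma^2\|e\|^2\}\tag{6}$$

for all $x$, all $|A|\le D$, and all $e$ with $e_A=0$.

**Lemma 4.** A game with a $D$-potential has a certificate whose gain depends only on $C,\kappa,N,D$.

*Proof.* Translate $x^*$ to $0$ and let $\phi=\sqrt\Phi$. Taking $A=\emptyset$ in (4) gives $\phi(x)\ge\|x\|$. On the ball of radius $\|x\|$ about $x$ we have $0\le\Phi\le4C\|x\|^2$, so subgradients of $\Phi$ at $x\ne0$ have norm at most $4C\|x\|$. Hence $\phi$ is $\Lambda$-Lipschitz with $\Lambda=2C$. Define

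$$\delta_0=\tfrac12,\qquad\delta_j=\Big(\frac{\delta_{j-1}}{4\Lambda\kappa}\Big)^2,\qquad\nu(x)=\max_{|A'|\le D}\frac{\phi(T_{A'}x)}{1-\delta_{|A'|}}.$$

By (5), each $\Phi\circ T_{A'}$ is a partial minimum of a convex function. Hence $V=N\nu^2$ is convex. Singletons $A'$ give $\nu(x)\ge\max_i\|x_i\|$, so $V(x)\ge\|x\|^2$. Also $V(0)=0$.

Fix $x,A,e$ as in (6), and write $y=T_Ax$ and $\nu=\nu(x)$. We bound each term of $\nu(y+e)$. If $A'\subset A$, then $(y+e)_{A'}=x_{A'}$, so the term is at most $\nu$.

Otherwise let $j=|A'|$, $A''=A\cap A'$ and $t=\|y-T_{A'}y\|$. Since $F_{\bar A}(y)=0$, we have $\|F_{\overline{A''}}(y)\|=\|F_{\overline{A'}}(y)\|$. Thus (1) gives $\|y-T_{A''}y\|\le\kappa t$. Also $T_{A''}y=T_{A''}x$ and $|A''|<j$. Therefore

$$\phi(T_{A'}y)\le\phi(y)\le(1-\delta_{j-1})\nu+\Lambda\kappa t.$$

On the other hand, (4) gives $\phi(T_{A'}y)\le\sqrt{\nu^2-t^2}$. Use the first bound if $t\le\delta_{j-1}\nu/(2\Lambda\kappa)$, and the second otherwise. In both cases $\phi(T_{A'}y)\le(1-2\delta_j)\nu$. By (2),

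$$\phi(T_{A'}(y+e))\le(1-2\delta_j)\nu+\Lambda\kappa\|e\|\le(1-\delta_j)\max\{\nu,\Lambda\kappa\|e\|/\delta_j\}.$$

This proves (6) with $\Gamma=\sqrt N\Lambda\kappa/\delta_D$. ∎

Now fix a fair execution of Algorithm 1 in which the log has the stated properties. Fix a vector $a$ and a number $\epsilon>\limsup_k\|x_{\mathcal A}[k]-a\|$.

**Lemma 5.** Under Assumptions 1 and 2:

- (a) Every order of a truthful agent is confirmed, and the process of $\mathcal A$ completes infinitely many steps.
- (b) If $m$ is truthful and $c_m\ge1$, the record of each truthful observer of $m$ is either $o_m^{c_m}$ or an already issued $o_m^{c_m+1}$.
- (c) If $m$ is adversarial, the records of its truthful observers are eventually within $\epsilon$ of $a_m$. So are all but finitely many of its confirmed orders.

*Proof.* (a) A truthful agent eventually moves to its first unconfirmed order and stays there. It has at least $D+1$ truthful observers, itself included, and their reports confirm the order. The members of the process of $\mathcal A$ are all truthful. Its inner loop is therefore gradient play in a strongly monotone subgame, and terminates.

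(b) Let $c=c_m$. Order $c$ was confirmed using a report by $m$ itself. From that report until it learns of confirmation $c+1$, agent $m$ is at $o_m^c$, or at $o_m^{c+1}$ after reading that order. An accepted truthful report was made after its author learned of confirmation $c$. It was also made before $m$ could read any entry that follows it in the log. The claim follows.

(c) Only finitely many truthful reports on $m$ are farther than $\epsilon$ from $a_m$. Each confirmation uses a new truthful report, which proves the claim on orders. If there are infinitely many confirmations, the claim on records follows because old reports are erased. If there are finitely many, every truthful observer has infinitely many accepted reports, and the claim follows again. ∎

We next write the algorithm as a single recursion. Define $B\subset\mathcal A$ as follows.

- With public costs, $B$ is the set of agents that have an order which is never confirmed.
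- With private costs, $B=\mathcal A$.

Number the steps that are eventually completed by $l=1,2,\dots$, in the order in which they start. Let $A_l$, $\mathbf v[l]$ and $y[l]$ be the set, estimate and target of step $l$. Put $d[l]=\alpha(y[l]-\mathbf v[l])$, which vanishes on $A_l$. As in perturbed iterate analysis [18], we account for each step when it starts, by setting

$$z_B[l]=a_B,\qquad z_{\bar B}[l]=\sum_{j<l}d_{\bar B}[j].$$

**Lemma 6.** We have $A_l=B$ for infinitely many $l$. With public costs, $A_l\supset B$ for all large $l$. Moreover,

$$z[l+1]=(1-\alpha)z[l]+\alpha\big(T_{A_l\cup B}z[l]+e[l]\big),\tag{7}$$

where $e[l]$ vanishes on $A_l\cup B$ and, for all large $l$,

$$\|e[l]\|\le K_0\epsilon+(1+\kappa)\sqrt nH\max_{j\in Q(l)}\|z[j+1]-z[j]\|.\tag{8}$$

Here $K_0$ depends only on $n,\kappa,D,\alpha$. The sets $Q(l)\subset\{1,\dots,l-1\}$ are such that each index lies in only finitely many of them.

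*Proof.* With private costs, the first claim is Lemma 5(a). With public costs, a process is blocked forever exactly when it has a member in $B$. This gives the first two claims. In both cases every $m\notin B$ receives infinitely many orders, and all are confirmed.

For $m\notin B$, let $Q_m(l)$ contain the steps $j<l$ that have $m$ as a member and whose order to $m$ is not yet issued, or not yet confirmed, when step $l$ starts. It contains at most one step per process. Let $Q(l)=\bigcup_{m\notin B}Q_m(l)$. Each index eventually leaves these sets. When step $l$ starts,

$$z_m[l]-o_m^{c_m}=\sum_{j\in Q_m(l)}d_m[j].$$

If the next order has been issued, $z_m[l]-o_m^{c_m+1}$ is the same sum with one term removed.

Each component of a median lies between the records of two truthful observers. For truthful $m$, we apply Lemma 5(b). For $m\in\mathcal A\setminus B$, both $o_m^{c_m}$ and the truthful records are eventually within $\epsilon$ of $a_m$. For $m\in B$, the truthful records are eventually within $\epsilon$ of $z_m[l]=a_m$. Hence, for large $l$,

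$$\|\mathbf v[l]-z[l]\|\le\sqrt n\Big(2\epsilon+H\max_{j\in Q(l)}\|z[j+1]-z[j]\|\Big).\tag{9}$$

Let $A=A_l\cup B$, and define $e[l]$ by (7). It vanishes on $A$. Outside $A$ it equals $(y[l]-T_Az[l])-(\mathbf v[l]-z[l])$, so (2) gives

$$\|e[l]\|\le\|y[l]-T_A\mathbf v[l]\|+(1+\kappa)\|\mathbf v[l]-z[l]\|.\tag{10}$$

With public costs, the first term is zero for large $l$.

With private costs, adversarial members can steer the target by posting false gradients. However, for large $l$, step $l$ belongs to a process that completes infinitely many steps, so its orders are confirmed. For an adversarial member $m$, the increment $d_m[l]$ is then the difference of two late confirmed orders. Lemma 5(c) gives $\|d_m[l]\|\le2\epsilon$. Hence $\|y_A[l]-\mathbf v_A[l]\|\le2\sqrt D\epsilon/\alpha$.

The agents outside $A$ are truthful members, so the stopping rule gives $\|F_{\bar A}(y[l])\|\le1/s$. Here $s\to\infty$ as $l\to\infty$. By (1) and (2),

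$$\|y[l]-T_A\mathbf v[l]\|\le\frac1{\mu s}+\frac{2\kappa\sqrt D\epsilon}{\alpha}.$$

Eventually $1/(\mu s)\le\epsilon$. Together with (9) and (10), this proves (8). ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that either

- (a) costs are public, and $G$ is quadratic and has a certificate with gain $\Gamma$; or
- (b) costs are private, and every subgame $G(B,a)$ with $|B|\le D$ has a certificate with gain $\Gamma$.

Choose

$$0<\alpha\le\frac1{2\Gamma H\sqrt n(1+\kappa)^2}.$$

Then there is a constant $K$ such that, almost surely under a fair schedule, Algorithm 1 satisfies

$$\limsup_k\|F_{\mathcal T}(x[k])\|\le K\limsup_k\|x_{\mathcal A}[k]-a\|\quad\text{for every }a.\tag{11}$$

In particular, Algorithm 1 is $D$-resilient.

*Proof.* We may assume that the right side of (11) is finite, and use the notation above. The point $x^\circ=T_Bz[l]$ does not depend on $l$, and $F_{\mathcal T}(x^\circ)=0$.

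In case (b), let $V$ be the certificate of $G(B,a)$. In case (a), translate the certificate of $G$ so that it vanishes at $x^\circ$. It still satisfies (6) for $A\supset B$, since these maps are affine and fix $x^\circ$. In both cases (6) applies to (7) for all large $l$.

Put $u_l=\sqrt{V(z[l])}$ and $\eta_l=\Gamma\|e[l]\|$. By convexity, for large $l$,

$$u_{l+1}\le\max\{u_l,\eta_l\},\qquad u_{l+1}^2\le(1-\alpha)u_l^2+\alpha\eta_l^2\ \text{ if }A_l=B.\tag{12}$$

The second inequality uses (6) at $x=x^\circ$.

For $A\supset B$ we have $F_{\bar A}(x^\circ)=0$, so (1) gives $\|T_Az-z\|\le\kappa\|z-x^\circ\|$. Thus

$$\|z[j+1]-z[j]\|\le\alpha(1+\kappa)\max\{u_j,\eta_j\}.\tag{13}$$

By (8) and the choice of $\alpha$, for large $l$,

$$\eta_l\le\Gamma K_0\epsilon+\tfrac12\max_{j\in Q(l)}\max\{u_j,\eta_j\}.\tag{14}$$

Take $U\ge2\Gamma K_0\epsilon$ that bounds $u_l$ and $\eta_l$ up to an index from which (12) and (14) hold. By induction, $U$ bounds them for all $l$. Let $\bar u$ and $\bar\eta$ be their upper limits.

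Fix $\eta>\bar\eta$. By (12), the quantity $\max\{u_l^2-\eta^2,0\}$ is eventually nonincreasing, and it shrinks by the factor $1-\alpha$ infinitely often. Hence $\bar u\le\bar\eta$. Since each index eventually leaves $Q(l)$, inequality (14) now gives $\bar\eta\le2\Gamma K_0\epsilon$.

It remains to return to the actions. Let $m\notin B$. When an order is issued to $m$, let $l-1$ be the number of numbered steps that have started. The order differs from $z_m[l]$ by the increments of at most $H$ unfinished steps. As later orders are considered, all these indices tend to infinity. By (13), the upper limit of the distance from the orders of $m$ to $x_m^\circ$ is at most $2\bar\eta$.

A truthful agent plays orders whose index tends to infinity. An agent in $\mathcal A\setminus B$ is eventually within $2\epsilon$ of its late orders. An agent in $B$ is eventually within $\epsilon$ of $x_m^\circ$. Therefore

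$$\limsup_k\|F_{\mathcal T}(x[k])\|\le L\limsup_k\|x[k]-x^\circ\|\le2L\sqrt N(1+2\Gamma K_0)\epsilon.$$

Letting $\epsilon$ decrease to $\limsup_k\|x_{\mathcal A}[k]-a\|$ proves (11). If $x_{\mathcal A}[k]$ converges, then $F_{\mathcal T}(x[k])\to0$, and $x[k]$ converges by (1) and (2). ∎

We can now state the main result.

**Theorem 2.** For a quadratic game under Assumptions 1 and 2, the following are equivalent.

1. Some algorithm, possibly randomized and tailored to the game, is $D$-resilient.
2. The game is $D$-convergent.
3. The game has a $D$-potential.
4. Algorithm 1 with public costs is $D$-resilient for all sufficiently small $\alpha$.

If these conditions fail, no $D$-resilient algorithm exists on any pair of graphs. This remains true if messages are never delayed and an adversary can only follow the algorithm or stop.

*Proof.* Lemma 2 shows that 1 implies 2, and Lemma 3 shows that 2 implies 3. Lemma 4 and Theorem 1(a) show that 3 implies 4, which implies 1. Lemmas 1 and 2 hold on any graphs and use only the restricted schedules and adversaries of the last claim. ∎

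**Remark 5.** Private costs lose nothing on classes that allow stubborn agents. Consider a class of quadratic games satisfying Assumption 1. Suppose that for every $G$ in the class and every $|B|\le D$, it contains a game $G'$ in which $\bar B$ keeps its costs and each agent in $B$ has a cost depending only on its own action.

If every game in the class admits a resilient algorithm, then $G'$ is $D$-convergent. With $x_B$ at its optimum, the maps of $G'$ are the maps $T_{A\cup B}$ of $G$. So one subgame $G(B,a)$ is $D$-convergent, and those for other values of $a$ are its translates. By Lemmas 3 and 4 and Theorem 1(b), Algorithm 1 solves each game in the class with private costs, for small enough $\alpha$.

## VI. Examples

Assumptions 1 and 2 are in force. The first result covers nonlinear games.

**Corollary 1.** With private costs and small enough $\alpha$, Algorithm 1 is $D$-resilient in each of the following cases.

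- (a) $F=\nabla P$ for some function $P$, and $D$ is arbitrary.
- (b) The best response map is a contraction in a weighted block-maximum norm, and $D$ is arbitrary.
- (c) $\kappa<\sqrt2$ and $D=1$.

*Proof.* Each hypothesis passes to subgames with the same constants. By Theorem 1(b), it suffices to construct a certificate whose gain depends only on these constants and on $N,D$.

In (a), $\Phi=(2/\mu)(P-P(x^*))$ is a $D$-potential with $C=\kappa$, and Lemma 4 applies.

In (b), let $\theta<1$ be the contraction factor. Let $\nu(x)=\max_i\omega_i\|x_i-x_i^*\|$, with the weights scaled so that $\omega_i\ge1$. For $y=T_Ax$, each $j\notin A$ is best responding, so $\omega_j\|y_j-x_j^*\|\le\theta\nu(y)$. This implies $\nu(y)\le\nu(x)$, and hence

$$\omega_j\|(T_Ax)_j-x_j^*\|\le\theta\nu(x)\quad\text{for }j\notin A.\tag{15}$$

In (c), inequality (2) gives $\|(T_Ax-x^*)_{\bar A}\|^2\le(\kappa^2-1)\|x_A-x_A^*\|^2$. So (15) holds for $|A|\le1$, with $\omega_i=1$ and $\theta=\sqrt{\kappa^2-1}<1$.

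In both cases, (15) shows that $N\nu^2$ is a certificate with $\Gamma=\sqrt N\max_i\omega_i/(1-\theta)$. ∎

For one adversary and scalar actions, Theorem 2 becomes a small-gain test on the inverse of the game matrix.

**Corollary 2.** Let $F(x)=Mx+b$ with all $n_i=1$, and let $W=M^{-1}$. A $1$-resilient algorithm exists if and only if

$$|W_{i_2i_1}W_{i_3i_2}\cdots W_{i_1i_q}|<W_{i_1i_1}\cdots W_{i_qi_q}$$

for all distinct $i_1,\dots,i_q$ with $q\ge2$.

*Proof.* Take $x^*=0$. Strong monotonicity gives $W_{ii}>0$, and $(T_{\{i\}}x)_j=x_iW_{ji}/W_{ii}$. An orbit that uses $T_\emptyset$, or changes sets only finitely often, is eventually constant.

Any other orbit follows an infinite walk with gain $|W_{ji}|/W_{ii}$ on the edge from $i$ to $j$. Each finite walk splits into a simple path and simple cycles. If all cycle gains are below one, the orbit tends to zero.

If some cycle has gain at least one, repeating it gives an orbit that does not tend to zero. A limit of this orbit would be fixed by two different maps $T_{\{i\}}$, so it would satisfy $F=0$ and equal zero. Thus the orbit does not converge. Apply Theorem 2. ∎

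**Corollary 3.** The following limits hold for all algorithms.

- (a) Some quadratic game with $\kappa=\sqrt2$ admits no $1$-resilient algorithm.
- (b) For every $D$, some quadratic game with $\kappa^2\le1+\pi^2/\ln^2(D+1)$ admits no $D$-resilient algorithm.
- (c) If $t>\tan(\pi/(2N))$, some quadratic game with $N$ agents and $\|M-M^T\|=2t\mu$ admits no $1$-resilient algorithm.

*Proof.* Any matrix $M$ with positive definite symmetric part is realized by the costs $J_i=\frac12M_{ii}x_i^2+x_i\sum_{j\ne i}M_{ij}x_j$.

For (a) and (b) we use a Hilbert-type matrix, of the kind familiar from triangular truncation [19]. Let $q=D+1$ and $\sigma=\sum_{r=1}^{q-1}\csc(\pi r/q)$. Let $M=I-E$, where

$$E_{ij}=\sigma^{-1}\csc\big(\pi(i-j)/q\big)\quad\text{for distinct }i,j\le q,$$

and all other entries are zero. Suppose that $x_j=-1$ for $j<i$ and $x_j=1$ for $i<j\le q$. Then the best response of $i$ is $-1$. So the sets $\{1,\dots,q\}\setminus\{i\}$, used for $i=1,\dots,q$, change the first $q$ actions from $1$ to $-1$. Repeating them gives a nonconstant periodic orbit, and Theorem 2 applies.

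The matrix $E$ is skew-symmetric, so $\mu=1$ and $\kappa^2=1+\|E\|^2$. For $p=1,\dots,q$, the vector $(e^{\mathrm i\pi(2p-1)j/q})_{j\le q}$ is an eigenvector of its nonzero block, with eigenvalue

$$-\frac{\mathrm i}{\sigma}\sum_{r=1}^{q-1}\frac{\sin((2p-1)\pi r/q)}{\sin(\pi r/q)}=-\frac{\mathrm i}{\sigma}(q+1-2p).$$

Hence $\|E\|=D/\sigma$. This equals $1$ for $D=1$. In general $\csc u\ge1/u$ gives $\sigma\ge(q/\pi)\ln q$, which proves (b).

For (c), let $\Pi_{ij}=\frac2N\cos(\pi(i-j)/N)$ and $Z_{ij}=\frac2N\sin(\pi(i-j)/N)$. Then $\Pi$ is an orthogonal projection onto a plane, and $Z$ is a quarter turn in that plane. For small $\epsilon>0$, put

$$W=\Pi+tZ+\epsilon(I-\Pi),\qquad M=W^{-1}=\frac{\Pi-tZ}{1+t^2}+\frac{I-\Pi}{\epsilon}.$$

Then $\mu=1/(1+t^2)$ and $\|M-M^T\|=2t\mu$. As $\epsilon\to0$, the gain of the cycle $1,2,\dots,N$ tends to $(\cos(\pi/N)+t\sin(\pi/N))^N$. This exceeds one, so Corollary 2 applies. ∎

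Thus the constant in Corollary 1(c) is optimal, and no condition number above $1$ suffices for all $D$. In large games, even one adversary cannot always be tolerated when the skew-symmetric part of $M$ is an arbitrarily small fraction of $\mu$.

## VII. Conclusion

Without lockstep updates, strong monotonicity and good graphs no longer guarantee resilient NE seeking. Pauses force every algorithm through a sequence of partial equilibria. For quadratic games this is the only obstruction on well-connected graphs, and it is absent exactly when the game has a $D$-potential.

For nonlinear games, Lemma 1 and Theorem 1(b) give a necessary and a sufficient condition, but we have not proved an exact characterization. Algorithm 1 uses $O(N^D)$ processes and randomized agreement, and we make no claim about its efficiency. Cheaper algorithms and constrained action sets remain to be studied.

## References

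[1] D. Gadjov and L. Pavel, "Resilient Nash equilibrium seeking in the partial information setting," arXiv:2111.13735, 2021.

[2] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

[3] G. Bracha, "Asynchronous Byzantine agreement protocols," *Inf. Comput.*, vol. 75, 1987.

[4] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, 1986.

[5] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[6] G. Scutari, F. Facchinei, J.-S. Pang, and D. P. Palomar, "Real and complex monotone communication games," arXiv:1212.6235.

[7] J. Lei and U. V. Shanbhag, "Asynchronous schemes for stochastic and misspecified potential games and nonconvex optimization," arXiv:1711.03963.

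[8] Z. Wang, X. Yi, M. M. Zavlanos, and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111.

[9] A. D. Jaggard, N. Lutz, M. Schapira, and R. N. Wright, "Dynamics at the boundary of game theory and distributed computing," arXiv:1509.02955.

[10] Z. Feng and G. Hu, "Attack-resilient distributed algorithms for exponential Nash equilibrium seeking," arXiv:2009.10666.

[11] M. Tang, U. Javed, X. Chen, M. Krstić, and J. I. Poveda, "Deception in Nash equilibrium seeking," arXiv:2407.05168.

[12] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[13] A. Vladimirov, L. Elsner, and W.-J. Beyn, "Stability and paracontractivity of discrete linear inclusions," *Linear Algebra Appl.*, vol. 312, 2000.

[14] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[15] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, 1982.

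[16] M. Ben-Or, B. Kelmer, and T. Rabin, "Asynchronous secure computations with optimal resilience," in *Proc. ACM PODC*, 1994.

[17] F. B. Schneider, "Implementing fault-tolerant services using the state machine approach: A tutorial," *ACM Comput. Surv.*, vol. 22, 1990.

[18] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, 2017.

[19] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

## Appendix

### Proof of Lemma 3

Take $x^*=0$. By Lemma 2, all products have norm at most some $\beta\ge1$. The *length* of a finite orbit is the sum of the distances between its consecutive points. We prove the following claim by downward induction on $|B|\le D$.

*Claim.* There is $C_B$ such that every orbit from $x$ whose sets all contain $B$ has length at most $C_B\|x\|$.

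By (3), these maps fix $T_Bx$. Replacing $x$ by $x-T_Bx$ preserves lengths and multiplies the norm by at most $1+\kappa$. So we may work on the invariant subspace $X_B=\{x:x_B=0\}$.

Cut the sequence of sets into *blocks*, ending each block as soon as the intersection of its sets equals $B$. A block without its last set is either empty or consists of sets that contain a common proper superset of $B$. The same holds for the unfinished remainder. By induction, the length along each block, and along the remainder, is at most a constant times the norm at its start. When $|B|=D$, each block is the single set $B$, so no induction hypothesis is needed.

It now suffices to find $r$ such that every product of $r$ blocks has norm at most $1/2$ on $X_B$. The norms at the starts of the blocks then decay geometrically, and the claim follows.

Suppose that no such $r$ exists. Then there are products of arbitrarily many blocks whose initial subproducts all have norm at least $1/(2\beta)$. The block matrices form a bounded set. A diagonal argument gives limits $E_1,E_2,\dots$ of block matrices with

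$$\|E_j\cdots E_1\|\ge1/(2\beta)\quad\text{for all }j.$$

Choose actual block matrices $E_j'$ with $\|E_j'-E_j\|\le2^{-j}/(4\beta^3)$. Products of the $E_j$ also have norm at most $\beta$, so telescoping gives

$$\|E_j'\cdots E_1'\|\ge1/(4\beta)\quad\text{for all }j.\tag{16}$$

By $D$-convergence, the orbit of any $x\in X_B$ along these blocks converges. Its limit is fixed by every $T_A$ that occurs infinitely often. Each agent outside $B$ is omitted by some such $A$. Hence the limit has $F_{\bar B}=0$ and $x_B=0$, so it is zero. In finite dimension this contradicts (16), and the claim is proved.

Let $\ell(x)$ be the supremum of the lengths of all finite orbits from $x$. It is a supremum of seminorms, and the claim with $B=\emptyset$ gives $\ell(x)\le C_\emptyset\|x\|$. Prepending one step to an orbit gives

$$\ell(T_Ax)+\|x-T_Ax\|\le\ell(x).$$

Squaring shows that $\Phi=\ell^2$ satisfies (4). It is convex and quadratically bounded, so it is a $D$-potential. ∎
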